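\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{repprop}{Proposition \ref{prop:moments} (restated)}
\newtheorem*{repcor}{Corollary \ref{cor:kl} (restated)}
\newtheorem*{repthm}{Theorem \ref{thm:main} (restated)}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the KL Risk Bound for Learning From Logged Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk of a new policy can be estimated from data logged under an older one by the truncated inverse propensity score estimator. \citet{aminian2022} proved a high-probability risk bound for this estimator in which the deviation term is governed by $M$, the smaller of the two KL divergences between the policies. We give a simpler, self-contained proof. The idea is to center the weighted reward at $1$. Truncation then bounds its square pointwise, with no change of measure, and the rest needs only calculus and the inequalities of Cauchy--Schwarz and Markov. The argument also gives a stronger bound, in which $\sqrt{2M}$ is replaced by $\min\{M,2\}$.
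\end{abstract}

\section{Introduction}

In off-policy learning, a logging policy $\pi_0$ has chosen actions for a sample of contexts, and one wants to use the recorded costs to assess a different policy $\pi_\theta$. The inverse propensity score (IPS) estimator reweights each cost by the ratio of the two action probabilities. Small propensities make this ratio large, so they are commonly truncated from below at a level $\nu$. Counterfactual risk minimization adds a penalty for the variance that remains \citep{swaminathan2015}.

That penalty cannot be evaluated on samples whose feedback was not recorded. To make use of such samples, \citet{aminian2022} bound the risk with a penalty that does not involve the costs. Their main result, Theorem~4.3 of that paper, states that for costs in $[-1,0]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
R(\pi_\theta)\le \hat R_\nu(\pi_\theta,S)+\frac{2\log(1/\delta)}{3\nu n}
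+\sqrt{\frac{\bigl(\nu^{-1}\sqrt{2M}+2\bigr)\log(1/\delta)}{n}} .
\end{equation}
Here $R$ is the true risk, $\hat R_\nu$ is the truncated IPS estimator on $n$ samples, and $M$ is the smaller of the KL and reverse KL divergences between $\pi_\theta$ and $\pi_0$. Their proof rests on the Donsker--Varadhan formula, Hoeffding's lemma and Bernstein's inequality.

This note makes the following contributions:
\begin{itemize}
\item We prove \eqref{eq:target}, with the same hypotheses and for all values of the parameters, without quoting any of these three results. One pointwise inequality replaces the change-of-measure argument. Two short classical computations finish the proof, and both are written out.
\item We obtain a stronger conclusion from the same argument. The variance bound becomes linear in $M$, and it stays finite when both divergences are infinite.
\end{itemize}

\section{Related Works}

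\textbf{KL Bounds for the Truncated IPS Estimator:} The closest work is \citet{aminian2022}, which contains the only earlier proof of \eqref{eq:target} that we know. We keep its overall plan of bounding a second moment and then a tail probability. The main difference is in how the second moment is bounded; see App.~\ref{app:comparison}.

\textbf{Importance Weighting:} Truncation of propensity scores was studied by \citet{strehl2010}. Its bias has a favorable sign when costs are nonpositive, a fact also used in the PAC-Bayesian bounds of \citet{london2019} and \citet{sakhi2023}. For the untruncated weight $w$, the quantity $\E[(w-1)^2]$ is the chi-square divergence between the policies, which underlies the bounds of \citet{cortes2010}. \citet{ma2019} expand around $w=1$ to relate the variance to the reverse KL divergence, assuming that the Taylor remainder is bounded. \citet{block2026} control truncated density ratios through coverage and $f$-divergences. Our pointwise inequality is a one-sided, truncated version of the chi-square identity, and it needs no assumption on a remainder.

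\textbf{Classical Inequalities:} The two computations that finish our proof are not new. The first is the second-derivative proof of Pinsker's inequality \citep{pinsker1964,csiszar1967}, familiar as the strong convexity of negative entropy \citep[Proposition~5.1]{beck2003}. The second is the exponential-moment calculation behind Bernstein's inequality \citep[Chapter~2]{boucheron2013}. We include both so that no part of the work is left to a citation.

\section{Preliminaries}

\textbf{Notations:} We write $u_+=\max\{u,0\}$. Logarithms are natural, and $0\log0=0$. Contexts lie in a measurable space $\mathcal X$ with distribution $P_X$, and actions lie in a finite set $\mathcal A$. A policy $\pi$ assigns a probability vector $\pi(\cdot|x)$ on $\mathcal A$ to each context $x$. Expectations are taken over $X\sim P_X$ and $A\sim\pi_0(\cdot|X)$.

\textbf{Divergence Measures:} For probability vectors $p,q$ on $\mathcal A$, let $\KL(q\|p)=\sum_a q_a\log(q_a/p_a)$, with value $\infty$ if $p_a=0<q_a$ for some $a$. Their total variation distance is
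\[
d(p,q)=\sum_a(q_a-p_a)_+=\frac12\sum_a|q_a-p_a|\in[0,1].
\]
For policies, we put $\KL(\pi\|\pi')=\E\bigl[\KL(\pi(\cdot|X)\|\pi'(\cdot|X))\bigr]$ and
\[
M=\min\{\KL(\pi_\theta\|\pi_0),\KL(\pi_0\|\pi_\theta)\}\in[0,\infty],
\qquad
d(x)=d\bigl(\pi_0(\cdot|x),\pi_\theta(\cdot|x)\bigr).
\]

\textbf{Problem Formulation:} Fix policies $\pi_0$ and $\pi_\theta$, a cost function $c:\mathcal X\times\mathcal A\to[-1,0]$, and a threshold $\nu\in(0,1]$. The logged dataset $S$ consists of $n$ independent copies $(X_i,A_i)$ of $(X,A)$, together with their propensities and costs. The true risk and the truncated weight are
\[
R(\pi_\theta)=\E\Bigl[\sum_a\pi_\theta(a|X)\,c(X,a)\Bigr],
\qquad
w_\nu(x,a)=\frac{\pi_\theta(a|x)}{\max\{\nu,\pi_0(a|x)\}},
\]
and the truncated IPS estimator is
\[
\hat R_\nu(\pi_\theta,S)=\frac1n\sum_{i=1}^n c(X_i,A_i)\,w_\nu(X_i,A_i).
\]
As in \eqref{eq:target}, the policy $\pi_\theta$ does not depend on $S$, and the two policies need not have the same support.

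\section{Bounds on True Risk of Truncated IPS Estimator}\label{sec:bounds}

We work with the weighted reward centered at $1$,
\[
Z=-c(X,A)\,w_\nu(X,A)-1 .
\]
The complete proofs of the three statements below are in App.~\ref{app:proofs}.

\begin{proposition}\label{prop:moments}
We have $|Z|\le\nu^{-1}$, $\E[Z]\le-R(\pi_\theta)-1$ and $\E[Z^2]\le1+\nu^{-1}\E[d(X)^2]$.
\end{proposition}

The reason for this centering is that $Z$ is at least $-1$, and it can be positive only where $q=\pi_\theta(A|X)$ exceeds $p=\pi_0(A|X)$. Since $\max\{\nu,p\}^2\ge\nu p$, this gives
\begin{equation}\label{eq:key}
Z^2\le1+\frac{(q-p)_+^2}{\nu p}.
\end{equation}
The factor $1/p$ cancels when we average over the logged action. What is left involves only the differences $q-p$. It is bounded by a symmetric distance, so one argument covers both KL divergences.

\begin{corollary}\label{cor:kl}
We have $\operatorname{Var}\bigl(c(X,A)w_\nu(X,A)\bigr)\le\E[Z^2]\le1+\dfrac{\min\{M,2\}}{2\nu}$.
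\end{corollary}

Markov's inequality, applied to an exponential of the sample mean of $Z$, now yields the risk bound.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$,
\begin{equation}\label{eq:main}
R(\pi_\theta)\le\hat R_\nu(\pi_\theta,S)+\frac{\log(1/\delta)}{3\nu n}
+\sqrt{\frac{\bigl(\nu^{-1}\min\{M,2\}+2\bigr)\log(1/\delta)}{n}} .
\end{equation}
In particular, \eqref{eq:target} holds with probability at least $1-\delta$.
\end{theorem}

The right-hand side of \eqref{eq:main} is smaller than that of \eqref{eq:target} for all values of the parameters. For example, the coefficient of $\log(1/\delta)/n$ under the square root in \eqref{eq:main} is bounded as soon as $M=O(\nu)$. In \eqref{eq:target}, this requires $M=O(\nu^2)$.

\section{Conclusion and future works}

The risk bound of \citet{aminian2022} follows from the pointwise inequality \eqref{eq:key} and two elementary computations, and it holds with $\min\{M,2\}$ in place of $\sqrt{2M}$. Like the original, our bound concerns a fixed policy and the population divergence $M$. A natural next step is to use \eqref{eq:key} in a bound that holds uniformly over a policy class, with the penalty estimated from samples that lack feedback.

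\clearpage
\appendix

\section{Proofs of Section~\ref{sec:bounds}}\label{app:proofs}

\begin{repprop}
We have $|Z|\le\nu^{-1}$, $\E[Z]\le-R(\pi_\theta)-1$ and $\E[Z^2]\le1+\nu^{-1}\E[d(X)^2]$.
\end{repprop}

\begin{proof}
Write $p_a=\pi_0(a|X)$ and $q_a=\pi_\theta(a|X)$; then $p_A>0$ almost surely. Since $0\le-c\le1$, $0\le w_\nu\le\nu^{-1}$ and $\nu\le1$, we have $|Z|\le\nu^{-1}$. Since $p_aw_\nu(X,a)\le q_a$, we have $\E[Z+1]\le-R(\pi_\theta)$. Finally,
\[
-1\le Z\le\frac{q_A-\max\{\nu,p_A\}}{\max\{\nu,p_A\}}\le\frac{(q_A-p_A)_+}{\sqrt{\nu p_A}},
\]
which gives \eqref{eq:key}. Averaging over $A$,
\[
\E[Z^2\mid X]\le1+\nu^{-1}\sum_a(q_a-p_a)_+^2\le1+\nu^{-1}d(X)^2 .\qedhere
\]
\end{proof}

\begin{repcor}
We have $\operatorname{Var}\bigl(c(X,A)w_\nu(X,A)\bigr)\le\E[Z^2]\le v$, where $v=1+\min\{M,2\}/(2\nu)$.
\end{repcor}

\begin{proof}
The first inequality is $\operatorname{Var}(Z)\le\E[Z^2]$. As $d\le1$ and $d$ is symmetric, the second follows from Proposition~\ref{prop:moments} once we show $2d(p,q)^2\le\KL(q\|p)$ for probability vectors $p,q$.

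We may assume that the divergence is finite, and discard the actions with $p_a=q_a=0$, so that all $p_a>0$. The function $h(u)=\KL\bigl(p+u(q-p)\,\|\,p\bigr)$ is continuous on $[0,1]$, and $h(0)=h'(0)=0$. For $0\le u<1$,
\[
h''(u)=\sum_a\frac{(q_a-p_a)^2}{p_a+u(q_a-p_a)}\ge\Bigl(\sum_a|q_a-p_a|\Bigr)^2=4d(p,q)^2
\]
by Cauchy--Schwarz, because the denominators sum to $1$. Integrating twice gives $h(1)\ge2d(p,q)^2$.
\end{proof}

\begin{repthm}
For $\delta\in(0,1)$, the bound \eqref{eq:main}, and hence \eqref{eq:target}, holds with probability at least $1-\delta$.
\end{repthm}

\begin{proof}
Put $t=\log(1/\delta)/n$ and $s=\sqrt{v/(2t)}$, and define $\lambda>0$ by $1/\lambda=s+1/(3\nu)$. Thus $1-\lambda/(3\nu)=\lambda s$. Since $|Z|\le\nu^{-1}$ and $(j+2)!\ge2\cdot3^j$, the exponential series gives
\[
e^{\lambda Z}\le1+\lambda Z+\frac{\lambda^2Z^2}{2}\sum_{j\ge0}\Bigl(\frac{\lambda}{3\nu}\Bigr)^j
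=1+\lambda\Bigl(Z+\frac{Z^2}{2s}\Bigr).
\]
By the bounds on $\E[Z]$ and $\E[Z^2]$ above,
\[
\E[e^{\lambda Z}]\le1+\lambda\mu\le e^{\lambda\mu},
\qquad\text{where }\mu=-R(\pi_\theta)-1+\frac{v}{2s}.
\]
Let $\bar Z=-\hat R_\nu(\pi_\theta,S)-1$, which is the mean of $n$ independent copies of $Z$. Then $\E[e^{n\lambda(\bar Z-\mu)}]\le1$. By Markov's inequality, $\bar Z\le\mu+t/\lambda$ with probability at least $1-e^{-nt}=1-\delta$. On this event,
\[
R(\pi_\theta)-\hat R_\nu(\pi_\theta,S)\le\frac{v}{2s}+ts+\frac{t}{3\nu}=\sqrt{2vt}+\frac{t}{3\nu},
\]
which is \eqref{eq:main}. Since $\min\{M,2\}\le\sqrt{2M}$, this implies \eqref{eq:target}.
\end{proof}

\section{Comparison with the Original Proof}\label{app:comparison}

The two arguments differ in three places.
\begin{itemize}
\item \textbf{Second moment.} \citet{aminian2022} bound the second moment by an expectation under $\pi_\theta$ and then transfer that expectation back to $\pi_0$. The transfer needs a sub-Gaussian constant for the weighted squared cost, which comes from Hoeffding's lemma, and a transportation lemma, which they derive from the Donsker--Varadhan formula by a discriminant argument. We use \eqref{eq:key} and a sum over actions.

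\item \textbf{Divergences.} They apply the transportation lemma to the joint law of context and action, once for each direction of the divergence. For bounded functions that lemma is equivalent to Pinsker's inequality, so we have proved the latter instead of quoting it. After \eqref{eq:key}, we need it only for two finite probability vectors, where it is one application of Cauchy--Schwarz. Our bound contains the \emph{square} of the total variation distance, and this is why $M$ appears in place of $\sqrt M$.

\item \textbf{Tail bound.} They quote Bernstein's inequality, solve a quadratic equation for the deviation, and split a square root. We apply Markov's inequality with one explicit value of $\lambda$. The gain from $2/3$ to $1/3$ in the lower-order term is a known feature of this form of Bernstein's calculation, and we claim no credit for it.
\end{itemize}

\end{document}
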